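# Global *F* measure maximization via weighted maximum likelihood: optimal weights in polynomial time at fixed regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Dimitroff, Georgiev, Toloşi and Popov showed that a maximizer of the expected $F_\beta$ measure of a binary maximum entropy model is a weighted maximum likelihood estimator. Their weights depend on the unknown maximizer, and their algorithm is local. We extend the representation to arbitrary models, penalties and numbers of classes. For maximum entropy models with a quadratic penalty we then make it constructive. A deterministic algorithm finds weights whose estimator comes within $2^{-b}$ of the global maximum in time $2^{O(\kappa\log^2\kappa)}b^{O(\kappa)}I^{O(1)}$, where $I$ is the input length and $\kappa$ is proportional to the inverse penalty. Nothing is assumed about the distribution of the data or the balance of the classes. The exponent $O(\kappa)$ is optimal under the exponential time hypothesis.

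## 1 Introduction and related work

Classifiers for rare classes are usually judged by precision and recall, which are combined in the score

$$F_\beta=\big(\beta/\text{Precision}+(1-\beta)/\text{Recall}\big)^{-1}.$$

Likelihood training ignores this score. Dimitroff et al. (2015, Propositions 1 and 2) connected the two: in a binary maximum entropy model, a maximizer of the expected $F_\beta$ also maximizes a weighted log-likelihood. Since the latter is concave, the whole difficulty lies in the weights. Their formula for the weights contains the maximizer itself. They leave the search for the global maximum, and the regularized and multi-class cases, to later work.

This article treats all three questions. Regularization turns out to be essential, because in a binary model with an intercept the unpenalized maximizer never exists. Our main result is that, for every fixed strength of a quadratic penalty, globally optimal weights can be computed in time polynomial in the input length and in the *number of bits* of accuracy. The penalty may be far too weak to make the objective concave. We also show that, under the exponential time hypothesis, the degree of the polynomial is optimal up to a constant factor.

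Sections 2 and 3 introduce the model and the objective. Section 4 states the main result and proves the representation, and Sect. 5 examines the weights. The algorithm is given in Sect. 6 and the lower bound in Sect. 7. Section 8 concludes.

**Related work** Jansche (2005) trained logistic models by local optimization of the expected $F_\beta$. Parambath et al. (2014) reduced $F_\beta$ maximization to cost-sensitive classification, which is itself nonconvex for linear classifiers. Bao and Sugiyama (2020) and Mao et al. (2025) give surrogates with consistency guarantees. These results do not provide an efficient way to find the best member of a misspecified linear model.

For sigmoid-type losses on a norm ball, Shalev-Shwartz et al. (2011) compete with the best linear predictor, but their output is not linear. The closest assumption-free result known to us that stays within the model is that of Zhang et al. (2015). It covers Lipschitz losses on a ball and reaches accuracy $\varepsilon$ in time exponential in $\varepsilon^{-2}\log(1/\varepsilon)$. For log-concave attributes, the best error rate can be approximated within a constant factor (Zheng 2026). For the penalized expected $F_\beta$, we obtain a running time polylogarithmic in $1/\varepsilon$ on arbitrary data.

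Several ingredients are borrowed. Bounding probabilities from below by weighted log-probabilities is the device of Gopalakrishnan et al. (1991), Dayan and Hinton (1997) and Le Roux (2016), and our representation is an application of it. Searching only the few nonconcave directions goes back to Vavasis (1992), whose grid has size polynomial in $1/\varepsilon$. We replace the grid by a Lyapunov–Schmidt reduction and analytic interpolation. Our first stage guesses perceptron-like steps, in the spirit of Diakonikolas et al. (2019). The lower bound builds polynomials from a smooth activation, as in Leshno et al. (1993).

## 2 The maximum entropy model

The training set is $(x_i,y_i)$, $i=1,\dots,m$. There are $K\ge2$ classes, and class $u$ has $m_u\ge1$ examples. With feature vectors $f_{iy}=f(x_i,y)\in\mathbb R^N$, the model probabilities are

$$p_{iy}(\lambda)=\frac{\exp(\lambda\cdot f_{iy})}{\sum_{y'}\exp(\lambda\cdot f_{iy'})}.$$

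For nonnegative weights $w=(w_{iy})$ and a penalty $\rho>0$, put

$$l^W(\lambda:w)=\sum_{i,y}w_{iy}\log p_{iy}(\lambda),\qquad 
\hat\lambda^w=\arg\max_\lambda\Big[l^W(\lambda:w)-\frac\rho2\|\lambda\|^2\Big].$$

The bracket is $\rho$-strongly concave. We call the weights *ordinary* if $w_{iy}=0$ whenever $y\ne y_i$. These are the weights used by Dimitroff et al.

Dividing the features by $t$ and $\rho$ by $t^2$ gives an equivalent problem. We may therefore normalize so that

$$\|f_{iy}-f_{iy'}\|\le1\ \text{ for all }i,y,y',\qquad 0<\rho\le1. \tag{1}$$

In algorithmic statements all inputs are rational, $I$ is their total length, and time is counted in bit operations. Implied constants are absolute unless stated otherwise.

## 3 The expected *F*-measure and its regularization

Fix $\beta\in[0,1)$. The expected $F_\beta$ measure of class $u$ is

$$\tilde F_u=\frac{A_u}{Z_u},\qquad A_u=\sum_{i:y_i=u}p_{iu},\qquad Z_u=\beta\sum_i p_{iu}+(1-\beta)m_u .$$

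It lies in $(0,1]$. The true $F_\beta$ of a classifier is the same ratio, with the probabilities replaced by the indicators of its decisions. For a probability vector $\pi$ on the classes, let

$$\Phi=\sum_u\pi_u\tilde F_u,\qquad J(\lambda)=\Phi(\lambda)-\frac\rho2\|\lambda\|^2,\qquad J^*=\max_\lambda J(\lambda).$$

This covers both a single target class and the macro-average. The next lemma explains why the penalty is needed.

**Lemma 1** *Let the classes be $u,\bar u$, and let $s_i=\lambda\cdot(f_{iu}-f_{i\bar u})$. For some $\tau$, the classifier that predicts $u$ when $s_i>\tau$ has true $F_\beta$ strictly greater than $\tilde F_u(\lambda)$. If the model has an intercept, then $\tilde F_u$ has no maximizer.*

*Proof* Let $\tau$ have the standard logistic distribution, so that $p_{iu}=\Pr(s_i>\tau)$. Write $F(\tau)$ and $Z(\tau)>0$ for the true measure and its denominator at threshold $\tau$. Then

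$$\tilde F_u(\lambda)=\mathbb E[Z(\tau)F(\tau)]\big/\mathbb E Z(\tau).$$

This average is positive, while $F(\tau)=0$ for large $\tau$. Hence $F(\tau)>\tilde F_u(\lambda)$ for some $\tau$ different from all the $s_i$. With an intercept, the scores $t(s_i-\tau)$ belong to the model, and their expected measure tends to $F(\tau)$ as $t\to\infty$. □

## 4 Reaching the global maximum via weighted maximum likelihood

For a parameter $\theta$ define

$$w_{iy}(\theta)=c_{iy}(\theta)\,p_{iy}(\theta),\qquad 
c_{iy}=\mathbb 1_{\{y=y_i\}}\frac{\pi_y}{Z_y}+\beta\sum_{u\ne y}\frac{\pi_u\tilde F_u}{Z_u}. \tag{2}$$

The complexity parameter is

$$\kappa=\Big\lceil \frac{K}{(1-\beta)\rho}\Big\rceil .$$

It does not depend on $m$, on $N$ or on the class sizes. Note that $\kappa\ge2$ and $\rho\ge1/\kappa$.

**Proposition 1 (main result)**

*(a) Let $\lambda\mapsto(p_{iy}(\lambda))$ be any model with positive probabilities, on any parameter set. For all $\lambda$ and $\theta$,*

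$$\Phi(\lambda)-\Phi(\theta)\ \ge\ l^W(\lambda:w(\theta))-l^W(\theta:w(\theta)). \tag{3}$$

*Consequently, for any real-valued penalty $\Omega$, each maximizer $\lambda^*$ of $\Phi-\Omega$ maximizes $l^W(\cdot:w(\lambda^*))-\Omega$. Every maximizer of the latter function also maximizes $\Phi-\Omega$.*

*(b) For the maximum entropy model under (1), there is a deterministic algorithm that, given an integer $b\ge2$, outputs nonnegative rational weights $w$ with*

$$J(\hat\lambda^w)\ge J^*-2^{-b}.$$

*Its running time is $2^{O(\kappa\log^2\kappa)}\,b^{O(\kappa)}\,I^{O(1)}$. For $K=2$ the weights are ordinary.*

*Idea of the proof.* Part (a) follows from the concavity of the logarithm. For part (b) we complement (3) with an upper bound. Through every point passes a quadratic that dominates $J$ everywhere and is concave in all but $O(\kappa)$ directions. Branching on these directions brings us close to a global maximizer. There the remaining variables can be eliminated, leaving a holomorphic function of $O(\kappa)$ variables. To $b$ bits this function is a polynomial of low degree, which can be maximized algebraically.

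*Proof of (a)* A prime marks values at $\theta$. Put $\ell_{iy}=\log(p_{iy}/p'_{iy})$. The inequality $t\ge1+\log t$ gives

$$\tilde F_u-\tilde F'_u\ge \tilde F'_u\Big(\log\frac{A_u}{A'_u}-\log\frac{Z_u}{Z'_u}\Big).$$

By Jensen's inequality,

$$\log\frac{A_u}{A'_u}\ge\frac1{A'_u}\sum_{i:y_i=u}p'_{iu}\ell_{iu}.$$

Two further uses of $t\ge1+\log t$ give

$$-\log\frac{Z_u}{Z'_u}\ge\frac{Z'_u-Z_u}{Z'_u}
=\frac\beta{Z'_u}\sum_i\sum_{y\ne u}(p_{iy}-p'_{iy})
\ge\frac\beta{Z'_u}\sum_i\sum_{y\ne u}p'_{iy}\ell_{iy}.$$

Combining these bounds and summing with weights $\pi_u$ yields (3).

Now take $\theta=\lambda^*$ and subtract $\Omega(\lambda)-\Omega(\lambda^*)$ from both sides. The left side is at most zero, so the right side is too. If the right side is zero, so is the left. □

Part (b) is proved in Sect. 6.

## 5 The weights

From now on the model is the maximum entropy model. Define the reduced weights

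$$\bar w_{iy}(\theta)=\Big(c_{iy}(\theta)-\min_{y'}c_{iy'}(\theta)\Big)p_{iy}(\theta).$$

Both sides of (3) are smooth and agree at $\lambda=\theta$, so their gradients agree there. Since $\sum_yp_{iy}\nabla\log p_{iy}=0$, the reduction does not change this gradient:

$$\nabla_\lambda l^W(\lambda:\bar w(\theta))\big|_{\lambda=\theta}=\nabla\Phi(\theta). \tag{4}$$

By concavity, each maximizer $\lambda^*$ of $J$ maximizes the penalized likelihood with weights $\bar w(\lambda^*)$. This also holds for $\rho=0$, whenever a maximizer exists.

Since $\beta\tilde F_u\le1$, the coefficient $c_{iy}$ is largest at $y=y_i$. Thus $\bar w$ is ordinary when $K=2$. If moreover $\Phi=\tilde F_u$, the weight of example $i$ is

$$\frac{1-\beta\tilde F_u}{Z_u}\,p_{iu}\ \text{ if }y_i=u,\qquad\quad \frac{\beta\tilde F_u}{Z_u}\,p_{i\bar u}\ \text{ if }y_i=\bar u .$$

Up to a common factor, these are the weights of Dimitroff et al. Their Propositions 1 and 2 are therefore the case $K=2$, $\rho=0$.

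With three classes, ordinary weights no longer suffice. Take three examples with $y_i=i$, and a single feature with $f_{13}=1$ and all other values zero. For $\beta>0$ the function $\Phi=\tilde F_2$ has a positive derivative, so every maximizer of $J$ is positive. An ordinary weighted log-likelihood equals $-w_{11}\log(2+e^\lambda)$ plus a constant, so $\hat\lambda^w\le0$.

Under an overlap condition, however, ordinary weights reach even the optimum of the *true* measure. For $K=2$ the condition is non-separability.

**Proposition 2** *Let $\rho=0$ and $e_i=f_{iy_i}-\frac1K\sum_yf_{iy}$. Suppose that no $v\ne0$ satisfies $v\cdot e_i\ge0$ for all $i$. Then every $\lambda$ has a positive multiple that is the unique maximizer of an ordinary weighted likelihood, with all $w_{iy_i}\ge1$ and at most $N$ of them different from $1$.*

*Proof* By compactness of the unit sphere, the hypothesis survives small perturbations of the $e_i$. For small $t>0$ it therefore holds for $g_i=\nabla\log p_{iy_i}(t\lambda)$, and these vectors generate $\mathbb R^N$ as a cone. Carathéodory's theorem gives $-\sum_ig_i=\sum_i\alpha_ig_i$ with $\alpha_i\ge0$ and at most $N$ nonzero coefficients. The weights $1+\alpha_i$ make $t\lambda$ stationary. A null direction $v$ of the Hessian would satisfy $v\cdot e_i=0$ for all $i$, so the likelihood is strictly concave. □

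Scaling $\lambda$ does not change the predicted classes. Proposition 2 therefore realizes the best classifier in the model, but equally the worst one. Related uses of Carathéodory's theorem appear in data poisoning (Koh et al. 2022). The mere existence of weights thus says little, and the real question is how to compute them.

## 6 Algorithm

Fix a global maximizer $\lambda^*$ of $J$. Comparison with $\lambda=0$ gives $\|\lambda^*\|^2\le2/\rho\le2\kappa$. Put $k=160\kappa$. For complex vectors, $\|\cdot\|$ is the Hermitian norm and the dot product is bilinear. Squared norms inside objectives are extended holomorphically as $z\cdot z$.

**Lemma 2** *For real $\theta$, the function $z\mapsto\Phi(\theta+z)$ is holomorphic and bounded by $2$ on the complex ball $\|z\|\le1/5$. On $\|z\|\le1/10$, its first three derivatives have operator norm at most $L=54000$.*

*Proof* We have

$$p_{iu}(\theta+z)=p_{iu}(\theta)\Big/\sum_yp_{iy}(\theta)\,e^{z\cdot(f_{iy}-f_{iu})}. \tag{5}$$

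The denominator is within $e^{1/5}-1<1/4$ of $1$. Each probability, and hence each of $A_u$ and $Z_u$, therefore changes by at most one third of its value at $\theta$. This gives $|\tilde F_u(\theta+z)|\le2$. Cauchy's estimate, with radius $1/30$ in each of up to three unit directions, gives the bound $2\cdot30^3$. □

In particular $\nabla J$ is $(L+1)$-Lipschitz on $\mathbb R^N$. Considering one gradient step of size $1/(L+1)$ shows that

$$\|\nabla J(\theta)\|^2\le2(L+1)\big(J^*-J(\theta)\big). \tag{6}$$

**Lemma 3** *For rational $\theta$, one can compute in time polynomial in $I$, $\kappa$ and the length of $\theta$ a rational $k\times N$ matrix $U$ with $\|U\|_F^2\le21\kappa\rho$ such that, for all real $z$,*

$$J(\theta+z)\le J(\theta)+\nabla J(\theta)\cdot z+\tfrac12\|Uz\|^2-\tfrac{3\rho}8\|z\|^2. \tag{7}$$

*Proof* Fix a class $u$ and write $A,Z,F$ for $A_u,Z_u,\tilde F_u$ at $\theta$. A dot denotes the derivative at $\theta$ in direction $z$. Put $X_{iy}=z\cdot(f_{iy}-f_{iu})$ and $d_i^2=\sum_yX_{iy}^2$.

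Let $q(t)=p_{iu}(\theta+tz)$. By (5), $-(\log q)'$ and $-(\log q)''$ are the mean and variance of $X_{iy}$ under $p_{iy}(\theta+tz)$. Hence $|q'|\le qd_i$, $q''\le d_i^2$ and $(\log q)''\ge-d_i^2$. Taylor's formula, together with $q(1)\ge q(0)\big(1+\log(q(1)/q(0))\big)$, gives

$$-\tfrac12q(0)d_i^2\le q(1)-q(0)-q'(0)\le\tfrac12d_i^2. \tag{8}$$

Consider the positive semidefinite quadratic form

$$S=S_u(z)=\frac1Z\Big(\sum_{i:y_i=u}d_i^2+\beta\sum_ip_{iu}(\theta)d_i^2\Big).$$

Its trace is at most $K(m_u+\beta\sum_ip_{iu})/Z\le K/(1-\beta)\le\kappa\rho$.

Put $\alpha=\dot A/Z$ and $\gamma=\dot Z/Z$. Cauchy–Schwarz gives $\alpha^2\le S$ and $\gamma^2\le S$. Thus $\dot F=\alpha-F\gamma$ satisfies $|\dot F|\le2\sqrt S$.

If $S\le1/4$, then $1+\gamma-S/2\ge3/8$, and (8) gives $\tilde F_u(\theta+z)\le(F+\alpha+S/2)/(1+\gamma-S/2)$. Therefore

$$\tilde F_u(\theta+z)-F-\dot F\le\frac{(1+F+\dot F)S/2-\dot F\gamma}{1+\gamma-S/2}\le\frac{7S/2}{3/8}\le10S .$$

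If $S>1/4$, the left side is at most $1+2\sqrt S\le8S$. In either case,

$$\Phi(\theta+z)\le\Phi(\theta)+\nabla\Phi(\theta)\cdot z+\tfrac12z^\top Hz,$$

where $H$ is the matrix of $20\sum_u\pi_uS_u$ and $\operatorname{tr}H\le20\kappa\rho$.

All but the largest $k$ eigenvalues of $H$ are at most $\rho/8$. The leading eigenvectors, scaled by the square roots of their eigenvalues and padded with zero rows if necessary, form a matrix $U_0$ with $H\preceq U_0^\top U_0+\frac\rho8\mathrm{Id}$ and $\|U_0\|_F^2\le20\kappa\rho$. An approximate eigendecomposition takes polynomial time (Pan and Chen 1999). It gives a rational $U$ satisfying the weaker bounds $H\preceq U^\top U+\frac\rho4\mathrm{Id}$ and $\|U\|_F^2\le21\kappa\rho$. Subtracting the penalty proves (7). □

The next lemma drives the coarse search.

**Lemma 4** *There is an absolute $c_0\in(0,1)$ with the following property. Given rational $\theta$ and $r>0$, one can compute in polynomial time at most $2k+2$ rational points such that, if $\|\lambda^*-\theta\|\le r$, one of them lies within $(1-c_0/\kappa)r$ of $\lambda^*$.*

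*Proof* Let $\eta=1/(L+1)$ and $t=r/(19\sqrt\kappa)$. Take the points $\theta$, $\theta+\eta\nabla J(\theta)$, and $\theta\pm te$ for each normalized nonzero row $e$ of $U$. Write $\Delta=\lambda^*-\theta$. If $\|\Delta\|\le r/2$ the first point works, so assume $\|\Delta\|>r/2$.

Suppose that $\|U\Delta\|^2\ge\rho\|\Delta\|^2/4$. The bound on $\|U\|_F$ gives a row with $(e\cdot\Delta)^2\ge\|\Delta\|^2/(84\kappa)\ge t^2$. One of $\theta\pm te$ then has squared distance at most $r^2-t^2$ from $\lambda^*$.

Otherwise (7) gives $\nabla J(\theta)\cdot\Delta\ge J^*-J(\theta)+\rho\|\Delta\|^2/4$. Together with (6), this yields

$$\|\Delta-\eta\nabla J(\theta)\|^2\le(1-\eta\rho/2)\|\Delta\|^2 .$$

In every case some point lies within $(1-2c_0/\kappa)r$ of $\lambda^*$, for a suitable $c_0$. Round all points with error at most $c_0r/\kappa$. □

Near $\lambda^*$ the problem reduces to $k$ variables. Put

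$$s=\frac1{4L\kappa},\qquad R=\frac1{1000L\kappa^3},\qquad \mathcal D=\{a\in\mathbb C^k:\max_j|a_j|<R\}.$$

**Lemma 5** *Let $\theta$ be rational with $\|\nabla J(\theta)\|\le\rho s/8$, and let $U$ be as in Lemma 3. There are holomorphic maps $z:\mathcal D\to\mathbb C^N$ and $g:\mathcal D\to\mathbb C$, real at real points, such that:*

1. *$|g(a)-J(\theta)|\le1$ on $\mathcal D$;*
2. *$g(a)\le J(\theta+z(a))$ for real $a\in\mathcal D$;*
3. *$g(U\Delta)\ge J(\theta+\Delta)$ for real $\Delta$ with $\|\Delta\|\le s$ and $U\Delta\in\mathcal D$.*

*At rational points, both maps can be evaluated in time polynomial in the input, in $\kappa$ and in the number of bits required.*

*Proof* Define

$$G(z,a)=J(\theta+z)-\tfrac12(Uz-a)\cdot(Uz-a),\qquad W=U^\top U-\nabla^2J(\theta).$$

Comparing second-order terms in (7) gives $W\succeq\frac{3\rho}4\mathrm{Id}$.

Consider the map $T_a(z)=z+W^{-1}\nabla_zG(z,a)$ on the complex ball $\|z\|\le s$. Its derivative is $W^{-1}\big(\nabla^2\Phi(\theta+z)-\nabla^2\Phi(\theta)\big)$. By Lemma 2, this has norm at most $4Ls/(3\rho)\le1/3$. For $a\in\mathcal D$ we have $\|U^\top a\|\le\sqrt{21\kappa k}\,R\le\rho s/4$, and so

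$$\|T_a(0)\|\le\frac4{3\rho}\Big(\frac{\rho s}8+\frac{\rho s}4\Big)=\frac s2 .$$

Thus $T_a$ is a contraction of the ball into itself. Its iterates from $0$ are holomorphic in $a$ and real for real $a$. They converge uniformly to the fixed point $z(a)$. Set $g(a)=G(z(a),a)$.

On the ball, $|J(\theta+z)-J(\theta)|\le\rho s^2/8+(L+1)s^2/2\le1/2$ and $\|Uz-a\|\le1$. This proves 1. Property 2 follows from the definition of $G$.

For real $a$, the Hessian of $G(\cdot,a)$ on the real ball is at most $-W+Ls\,\mathrm{Id}\prec0$. The stationary point $z(a)$ is therefore the maximizer on that ball. Hence $g(U\Delta)\ge G(\Delta,U\Delta)=J(\theta+\Delta)$, which is 3.

Finally, the iteration converges geometrically, and an error $\xi$ in each step contributes at most $3\xi/2$ in total. This gives the evaluation time. □

We use the following theorem of Renegar (1992). Solvability of $h$ polynomial inequalities of degree at most $D\ge2$ in $k$ real variables, with $\tau$-bit integer coefficients, can be decided in time $(hD)^{O(k)}\tau^{O(1)}$. Let $\delta=R/(6k)$ and $\mathcal Q=[-\delta,\delta]^k$.

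**Lemma 6** *For $g$ as in Lemma 5 and $n\ge2$, one can find a rational $\hat a\in\mathcal Q$ with $g(\hat a)\ge\max_{\mathcal Q}g-11\cdot2^{-n}$. This takes $n^k$ evaluations of $g$ to $(kn)^{O(1)}$ bits and additional time $(kn)^{O(k)}$.*

*Proof* Interpolate $g$ on the product grid with $n$ equally spaced nodes in each coordinate. By Newton's interpolation formula, the univariate interpolant of $t^j$ is bounded on $[-\delta,\delta]$ by

$$\sum_{r<n}\binom jr\delta^{j-r}(2\delta)^r\le(3\delta)^j.$$

Monomials of total degree below $n$ are reproduced exactly. There are at most $k^j$ monomials of total degree $j\ge1$. By property 1 and Cauchy's estimate, their Taylor coefficients in $g$ are at most $R^{-j}$ in modulus. The interpolation error on $\mathcal Q$ is thus at most

$$\sum_{j\ge n}2(3k\delta/R)^j=4\cdot2^{-n}.$$

Errors in the node values are amplified by at most $n^{nk}$. We therefore obtain a rational polynomial $\Pi$ of degree at most $kn$ with $|\Pi-g|\le5\cdot2^{-n}$ on $\mathcal Q$.

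Using Renegar's theorem, bisect on the value to find a rational $t$ with $0\le\max_{\mathcal Q}\Pi-t\le2^{-n-1}$. Then halve the box repeatedly, cycling through the coordinates and keeping a half in which $\Pi\ge t$ is solvable. After $(kn)^{O(1)}$ halvings, $\Pi$ varies by at most $2^{-n-1}$ on the box. Take its centre as $\hat a$. □

Fix a rational $r_1=\kappa^{-O(1)}$ that is at most $\min\{\rho s/(16(L+1)),\ \delta/\sqrt{21\kappa}\}$.

**Algorithm 1** Globally optimal weights

1. Start with the list $\{0\}$ and $r=2\kappa$.
2. While $r>r_1$, replace each point of the list by its successors from Lemma 4, and multiply $r$ by $1-c_0/\kappa$.
3. Evaluate the gradients accurately enough to keep all points with $\|\nabla J\|\le\rho s/16$ and discard all points with $\|\nabla J\|>\rho s/8$.
4. For each remaining $\theta$, apply Lemma 6 with $n=b+C\lceil\log_2\kappa\rceil$, where $C$ is a large absolute constant. Record $\theta+z(\hat a)$ to accuracy $2^{-n}$.
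5. Evaluate $J$ at the recorded points to accuracy $2^{-n}$, and let $\hat\theta$ be the best one.
6. Output a nonnegative rational approximation $w$ of $\bar w(\hat\theta)$ with $\ell_1$ error at most $2^{-n}$. For $K=2$, keep it ordinary.

*Proof of Proposition 1(b)* By Lemma 4, after Step 2 the list contains a point $\theta$ with $\|\Delta\|\le r_1$, where $\Delta=\lambda^*-\theta$. This point survives Step 3, because $\nabla J(\lambda^*)=0$. Moreover $\|\Delta\|\le s$ and $U\Delta\in\mathcal Q$, so Lemma 5 gives $\max_{\mathcal Q}g\ge J^*$. By Lemmas 5 and 6,

$$J(\theta+z(\hat a))\ge g(\hat a)\ge J^*-11\cdot2^{-n}.$$

Hence $J(\hat\theta)\ge J^*-O(2^{-n})$, and (6) gives $\|\nabla J(\hat\theta)\|=O(2^{-n/2})$.

By (4) and the bound $\|\nabla\log p_{iy}\|\le1$, the penalized likelihood with weights $w$ has a gradient of norm $O(2^{-n/2})$ at $\hat\theta$. Strong concavity gives $\|\hat\lambda^w-\hat\theta\|=O(\kappa2^{-n/2})$. Since $\nabla J$ is Lipschitz,

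$$J(\hat\lambda^w)\ge J^*-O(\kappa^22^{-n})\ge J^*-2^{-b}.$$

Step 2 has $O(\kappa\log\kappa)$ rounds, so the list has $2^{O(\kappa\log^2\kappa)}$ points. All of them have norm $\kappa^{O(1)}$ and, because of the rounding, polynomial length. Processing one point costs $(kn)^{O(k)}I^{O(1)}\le(\kappa b)^{O(\kappa)}I^{O(1)}$. □

Since $(b\ln2)^j\le j!\,2^b$, the parameter $\kappa$ can also be separated from the accuracy altogether. Together with Lemma 1, this gives the following.

**Corollary 1** *For $0<\varepsilon<1$, weights with $J(\hat\lambda^w)\ge J^*-\varepsilon$ can be found in time $2^{O(\kappa\log^2\kappa)}\varepsilon^{-1}I^{O(1)}$. For $K=2$ and $\Phi=\tilde F_u$, the fitted model with its best acceptance threshold has true $F_\beta$ at least $J^*-\varepsilon$.*

## 7 Limits of the approach

The exponential time hypothesis (ETH) has two consequences that we use. Three-colourability of $k$-vertex graphs cannot be decided in time $2^{o(k)}$ (Impagliazzo et al. 2001). The existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $f(k)n^{o(k)}$, for any computable $f$ (Chen et al. 2006). In this section $k$ and $n$ denote graph sizes, and constants may depend on $\beta$.

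**Proposition 3** *Assume ETH, and fix a rational $\beta\in[0,1)$, $K=2$ and $\Phi=\tilde F_u$. No algorithm finds a point with $J\ge J^*-2^{-b}$ in time*

$$f(\kappa)\,(I+b)^{o(\kappa)}\qquad\text{or}\qquad 2^{o(\kappa)}\,(I\,2^b)^{O(1)},$$

*for any computable $f$. The same holds for finding weights as in Proposition 1(b).*

*Idea of the proof.* We build a training set whose maximizers form, up to a negligible error, a product of $k$ circles. A very small perturbation then encodes a graph problem in the $k$ angles.

*Proof* Given the weights, the concave fit can be solved to any accuracy in polynomial time. It therefore suffices to consider algorithms that output a point.

Let $\mathcal H$ and $\mathcal G$ be graphs on $\{1,\dots,k\}$ and $\{1,\dots,n\}$, each with at least one edge. We will decide whether there is a homomorphism $\mathcal H\to\mathcal G$. Call a positive number *moderate* if it lies between $k^{-n^{O(1)}}$ and $k^{n^{O(1)}}$.

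*Step 1: removing the denominator.* Use the features $f(x,u)=x$ and $f(x,\bar u)=0$. From vectors $\xi_1,\dots,\xi_M$, form the examples $(\xi_i,u)$ and $(-\xi_i,\bar u)$. Then $Z_u=M$ identically. With $h(t)=\frac12\tanh(t/2)$,

$$J(\lambda)=\frac12+\frac1M\sum_ih(\lambda\cdot\xi_i)-\frac\rho2\|\lambda\|^2. \tag{9}$$

*Step 2: a circle of maximizers.* For $s\in\mathbb R$, $v\in\mathbb R^2$ and $\omega$ uniform on the unit circle, let

$$\phi(s,v)=h(s)+\mathbb E\,h(v\cdot\omega-s)-\frac{\rho_0}2\big(s^2+\|v\|^2\big).$$

For $s=1$ the expectation tends to zero as $\|v\|\to\infty$. We can thus fix a rational $\rho_0\in(0,1]$ for which $\phi^*=\max\phi$ is positive.

Since $h$ is odd, $\phi(s,0)\le0$. Also $\phi\le0$ when $s\le0$, because $v\cdot\omega$ is symmetric and, for $t\ge0$,

$$h(t+y)+h(t-y)=\frac{\sinh t}{\cosh t+\cosh y}\le2h(t).$$

By compactness there is a rational constant $0<c\le\min\{1,\phi^*/2\}$ such that

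$$\phi(s,v)\ge\phi^*-c\quad\Longrightarrow\quad s\ge c\ \text{ and }\ \|v\|\ge c. \tag{10}$$

The function $\phi$ is invariant under rotations of $v$.

Let $\lambda=(s_j,v_j)_{j\le k}\in\mathbb R^{3k}$ and $\rho=\rho_0/(3k)$. Let $\mathcal B$ be the ball of radius $B=\sqrt{2/\rho}$ about the origin. It contains every $\lambda$ with $J(\lambda)\ge0$, and every $\lambda$ whose blocks all maximize $\phi$.

*Step 3: the constraints.* Let $E$ be the set of ordered adjacent pairs of $\mathcal G$, and put

$$Q(v,v')=\prod_{(a,a')\in E}\big[(v_2-av_1)^2+(v'_2-a'v'_1)^2\big],\qquad 
P(\lambda)=\sum_{\substack{j<l\\ jl\text{ an edge of }\mathcal H}}s_j\,Q(v_j,v_l).$$

The polynomial $P$ is homogeneous of odd degree $D=2|E|+1$. Set $\mu=c/(6n)$ and $\zeta=c\mu^{D-1}/3$.

We claim that one can compute in polynomial time a moderate $\eta$ and polynomially many rational vectors $\xi_i$ of norm at most $2$ such that, on $\mathcal B$,

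$$\Big|\sum_ih(\lambda\cdot\xi_i)+\eta P(\lambda)\Big|\le\frac{\eta\zeta}2,\qquad \eta\big(|P(\lambda)|+3\big)\le c. \tag{11}$$

Each summand of $P$ involves five variables. The $D$th powers of linear forms with coefficients in $\{0,\dots,D\}^5$ span the forms of degree $D$ in five variables. Indeed, a functional annihilating them defines a polynomial of degree $D$ that vanishes on this grid, and hence identically. Solving a linear system of polynomial size therefore gives $-P=\sum_\nu\alpha_\nu(e_\nu\cdot\lambda)^D$.

Let $\psi(y)=yh'(y)$. Its Taylor coefficient of degree $D$ is $\psi_D=D(2^{D+1}-1)B_{D+1}/(D+1)!$. Here $B_{D+1}$ is a Bernoulli number of even index, so $\psi_D\ne0$. Solve the Vandermonde system

$$\sum_{r=1}^Dc_rr^j=\mathbb 1_{\{j=D\}}/\psi_D,\qquad j=1,\dots,D.$$

The Taylor series of $\psi$ has radius $\pi$. Hence, for $t>0$ and $tD|y|\le1$,

$$t^{-D}\sum_rc_r\psi(try)=y^D+O\Big(t\,(D|y|)^{D+1}\sum_r|c_r|\Big).$$

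Choose a small moderate $t$ and substitute $y=e_\nu\cdot\lambda$. This approximates $-P$ within $\zeta/4$ on $\mathcal B$ by a sum $\sum_i\gamma_i\psi(\lambda\cdot\chi_i)$. Here $\|\chi_i\|\le1/B$, and the $|\gamma_i|$ have a moderate upper bound.

It remains to remove the coefficients $\gamma_i$. For $|y|\le1$, Taylor's formula gives

$$\big|h((1+\eta\gamma)y)+h(-y)-\eta\gamma\psi(y)\big|\le\eta^2\gamma^2 .$$

Use the vectors $(1+\eta\gamma_i)\chi_i$ and $-\chi_i$. Choose a moderate $\eta$ so small that $\eta|\gamma_i|\le1$, $\eta\sum_i\gamma_i^2\le\zeta/4$, and the second bound in (11) holds. This proves the claim.

*Step 4: the training set.* In each block, add $q$ copies of the vector $(1,0,0)$ and the $q$ vectors $(-1,\cos(2\pi r/q),\sin(2\pi r/q))$, $r=1,\dots,q$.

On $\mathcal B$, the function $h(v_j\cdot\omega-s_j)$ of the angle of $\omega$ is holomorphic and uniformly bounded in a strip of half-width $1/(2B)$. Its Fourier coefficients of order $l$ are therefore $O(e^{-|l|/(2B)})$. For $q\ge2B$, the average over the $q$ angles thus differs from the expectation by $O(e^{-q/(2B)})$.

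Take $q=(kn)^{O(1)}$ large enough, and round the sines and cosines to polynomially many bits, so that these errors change the sum in (9) by at most $\eta\zeta/2$. Also take $q$ at least the number of vectors in Step 3, and pad with zero vectors to $M=3kq$. By (9) and (11),

$$\Big|M\big(J(\lambda)-\tfrac12\big)-q\sum_j\phi(s_j,v_j)+\eta P(\lambda)\Big|\le\eta\zeta\qquad\text{on }\mathcal B. \tag{12}$$

Choose $b=n^{O(1)}\log k$ with $2^{-b}\le\eta\zeta/M$. Halving all vectors and dividing $\rho$ by four gives an equivalent instance that satisfies (1). It has $\kappa=\Theta(k)$, depending only on $k$, and $I=(kn)^{O(1)}$.

*Step 5: decoding.* Suppose a homomorphism $j\mapsto a_j$ exists. In block $j$, rotate a maximizer of $\phi$ so that $v_j$ is parallel to $(1,a_j)$. Then $P=0$, and (12) gives $M(J^*-\frac12)\ge qk\phi^*-\eta\zeta$.

Let $\lambda$ be any point with $J(\lambda)\ge J^*-2^{-b}$. It lies in $\mathcal B$ because $J(0)=1/2$. Applying (12) again,

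$$q\sum_j\big(\phi^*-\phi(s_j,v_j)\big)+\eta P(\lambda)\le3\eta\zeta .$$

By (11) and (10), every block has $s_j\ge c$ and $\|v_j\|\ge c$. So all summands of $P$ are nonnegative, and $P(\lambda)\le3\zeta$. For every edge $jl$ of $\mathcal H$ this gives $Q(v_j,v_l)\le\mu^{2|E|}$. Hence some $(a,a')\in E$ satisfies

$$|v_{j2}-av_{j1}|\le\mu,\qquad |v_{l2}-a'v_{l1}|\le\mu .$$

For a given $j$, at most one $a\in\{1,\dots,n\}$ satisfies the first inequality, since two would force $\|v_j\|\le(2n+3)\mu<c$. Therefore $j\mapsto\arg\min_a|v_{j2}-av_{j1}|$ is a homomorphism. Testing this map decides the graph problem.

Taking $\mathcal H$ complete gives the clique problem and rules out the first running time. Taking $\mathcal G$ to be a triangle gives three-colourability with $2^b=k^{O(1)}$, and rules out the second. □

## 8 Conclusions and future work

The representation of expected $F_\beta$ maximizers as weighted maximum likelihood estimators holds for any model, any penalty and any number of classes. With three or more classes it may require weights on unobserved labels. For maximum entropy models with a quadratic penalty, the weights can be computed without knowing the maximizer. At fixed $\kappa$ this takes time polynomial in the input length and the number of bits of accuracy. Under ETH, the best possible degree of that polynomial is $\Theta(\kappa)$.

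Algorithm 1 has large constants, and we make no claim about its practical speed. A factor $\log^2\kappa$ remains between the exponent in Corollary 1 and the second bound of Proposition 3. It is also open whether a similar polynomial bound holds for the $\ell_1$ penalty.

## References

Bao, H., & Sugiyama, M. (2020). Calibrated surrogate maximization of linear-fractional utility in binary classification. In *AISTATS*.

Chen, J., Huang, X., Kanj, I., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 1346–1367.

Dayan, P., & Hinton, G. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*, 9, 271–278.

Diakonikolas, I., Kane, D., & Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*.

Dimitroff, G., Georgiev, G., Toloşi, L., & Popov, B. (2015). Efficient F measure maximization via weighted maximum likelihood. *Machine Learning*, 98, 435–454.

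Gopalakrishnan, P., Kanevsky, D., Nádas, A., & Nahamoo, D. (1991). An inequality for rational functions with applications to some statistical estimation problems. *IEEE Transactions on Information Theory*, 37, 107–113.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Jansche, M. (2005). Maximum expected F-measure training of logistic regression models. In *HLT/EMNLP*.

Koh, P. W., Steinhardt, J., & Liang, P. (2022). Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 111, 1–47.

Le Roux, N. (2016). Tighter bounds lead to improved classifiers. arXiv:1606.09202.

Leshno, M., Lin, V., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

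Mao, A., Mohri, M., & Zhong, Y. (2025). Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133.

Pan, V., & Chen, Z. (1999). The complexity of the matrix eigenproblem. In *STOC*.

Parambath, S., Usunier, N., & Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. In *NIPS*.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 255–299.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 1623–1646.

Vavasis, S. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 279–311.

Zhang, Y., Lee, J., Wainwright, M., & Jordan, M. (2015). Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.

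Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
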